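# Safe Output-Feedback Optimal Control of Input-Constrained Nonlinear Systems: Separation up to a Constant Factor under a Rate Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a bound is derived on what is lost when a safe output-feedback controller is designed from a state estimate and a scalar error bound alone. The plant is control-affine with bounded Jacobian, the safe set and the input set are arbitrary compact sets, and the uncertainty is bounded by $\epsilon e^{-\alpha t}$ with $\alpha\ge0$. It is assumed that some observer has error at most $\Gamma$ times this bound, and that $\alpha$ exceeds a contraction rate $\mu_-$ obtained from the Jacobian and the disturbance channel. A full-information game with $n+1$ states then determines the largest $\epsilon$ that any causal controller can tolerate, to within the factor $2\Gamma(\alpha+\mu_+)/(\alpha-\mu_-)$, where $\mu_+$ is an expansion rate. For $\alpha>0$, the value of the game also brackets the optimal cost. The 2 disappears for box-shaped bounds, and for $\Gamma=1$ and $\mu_\pm>0$ neither factor can be lowered uniformly in $n$. Slower observers are treated for undisturbed smooth plants, smooth safe sets, and small $\epsilon$. If the observer is more than half as fast as the plant contracts toward the boundary, a modified estimate makes every safe Lipschitz state feedback safe under certainty equivalence, given an initial clearance of order $\epsilon^2$. An example shows that the half and the order $\epsilon^2$ cannot be improved.

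## 1 Introduction

Safe optimal controllers are usually designed for measured states and then deployed with an observer. The standard repair for the resulting error is to shrink the safe set by a certified bound on that error. Ogri, Qureshi, Bell, and Kamalapurkar [1] noticed that an exponentially decaying bound can be appended to the state. The output-feedback problem is thereby replaced by a time-invariant problem with $n+1$ states, which is small enough for approximate dynamic programming.

The exact problem is far larger, since its state is the set of all plant states consistent with the measurements [2,3]. Consequently, two questions are basic to this approach. How much is lost by replacing that set with a center and a radius? How fast must the observer be when the input constraints leave no spare control authority?

### Related Work on Safety under Estimation Errors

Robust control barrier functions enforce a barrier inequality for all states near the estimate, or keep the estimate inside a tightened set [1,4–6]. Under input constraints the robustified inequality may be infeasible. This difficulty has recently been addressed using backup controllers [7] and a recursive barrier construction [8]. Predictive controllers treat the observer's correction term, or innovation, as a disturbance acting on the estimate [9,10], and reachability analysis has likewise been carried out on the estimator state [11].

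These results give sufficient conditions. When such a condition fails, it remains unknown whether a controller with more memory would have succeeded.

### Separation using output feedback

High-gain observers recover state-feedback performance asymptotically in the absence of noise [12]. Minimax certainty equivalence is exact when the worst-case state is unique [13]. Information sets have also been replaced by members of a parametrized family [14], and safety games with imperfect information have been approximated by smaller games [15]. To the best of the author's knowledge, no earlier result for nonlinear plants with nonconvex safe sets bounds the loss of a tightened design by a factor independent of the constraints.

### Contribution

The main result (Theorem 1) is such a bound. It assumes an observer with a proportional error bound, and Jacobian bounds that satisfy the rate condition $\alpha>\mu_-$. If any causal controller, with any amount of memory, is safe at uncertainty level $\epsilon$, then a feedback of a filtered estimate and its error bound is safe at every level below $\epsilon/\kappa$. The constant $\kappa$ is explicit, and it involves the constraints only through the Jacobian bounds and the observer's accuracy. No smallness of $\epsilon$ is required. For plants in observability normal form with persistent noise and a sufficiently large disturbance-to-noise ratio, $\kappa$ depends only on $n$ (Corollary 1).

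The second result (Theorem 2) does not need the rate condition. It concerns undisturbed smooth plants, smooth safe sets, and small errors. An observer more than half as fast as the contraction toward the boundary is shown to suffice. Only the estimate is modified, so an existing safe state feedback is used unchanged and its input constraints are inherited.

Two examples show that these results are sharp for undisturbed plants observed through a certified estimate. For $\mu_\pm>0$, the constant $\kappa$ is the best dimension-independent one. For $0<\alpha<\mu_-$, tightening can fail completely although safe control is possible. At half the contraction rate, safe control can be impossible for every controller.

### Organization

Section 2 states the problem. Section 3 constructs a filter with bounded innovation, Section 4 introduces the augmented game and proves its necessity, and Section 5 converts its value into a feedback. Section 6 contains the two theorems, Section 7 the examples, and Section 8 the conclusion.

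### 1.1 Notation

The symbol $|\cdot|$ denotes the 2-norm. The symbol $\|\cdot\|$ denotes one fixed choice of either the 2-norm or the $\infty$-norm, together with the induced matrix norm. Weighted norms reduce to these by a linear change of coordinates. For both choices, $\|e\|\le|e|\le\|e\|_*$, where $\|\cdot\|_*$ is the dual norm. The closed $\|\cdot\|$-ball is $\mathcal B(z,\xi)$, and $\mathbf{Pr}$ is the Hilbert projection onto $\mathcal B(0,1)$.

The logarithmic norm $\mu(A):=\lim_{s\downarrow0}(\|I+sA\|-1)/s$ is convex and satisfies $-\mu(-A)\le\mu(A)$ and $\mu(A+B)\le\mu(A)+\|B\|$. Signals are measurable and locally bounded, and relations between them hold almost everywhere. A map between signals is *causal* if its output on each $[0,t]$ depends only on its input on $[0,t]$.

## 2 Problem Formulation and Preliminaries

### 2.1 System Description

The plant is

$$\dot x=F(x,u)+Ew,\qquad y=Cx+v,\qquad F(x,u):=f(x)+g(x)u,\tag{1}$$

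with $x\in\mathbb R^n$ and $u\in\mathcal U$. The input set $\mathcal U$ and the safe set $\mathcal S\subset\mathbb R^n$ are nonempty and compact. The functions $f$ and $g$ are $C^1$, and $\nabla_xF$ is bounded on $\mathbb R^n\times\mathcal U$, which can be arranged by modifying them away from $\mathcal S$. For a known $\hat x_0$, a *level* $\epsilon>0$, and a rate $\alpha\ge0$, the uncertainty satisfies

$$\|x(0)-\hat x_0\|\le\epsilon,\qquad \|w(t)\|,\ \|v(t)\|\le\xi(t):=\epsilon e^{-\alpha t}.\tag{2}$$

A trajectory on $[0,T]$ is *consistent* with $(y,u)$ if (1) and (2) hold there for some $w$ and $v$.

In the *certified-estimate case*, $E=0$, $C=I$, and $y$ is the output of an observer about which only the error bound $\xi$ is known. This is the information used by the controller in [1]. A physical sensor with persistent noise corresponds to $\alpha=0$.

**Assumption 1.** $\|C\|\le1$, and there are an open set $\mathcal X\supset\mathcal S$, a matrix $K$ with $\|K\|\le1$, and constants $\mu_\pm\in\mathbb R$ such that, on $\mathcal X\times\mathcal U$,

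$$\mu(\nabla_xF)+\|E\|\le\mu_+,\qquad \mu(-\nabla_xF-EK)\le\mu_-<\alpha.$$

**Assumption 2.** There is $\Gamma\ge1$ with the following property. For each $\hat x_0$ and $\epsilon$, some causal observer $(y,u)\mapsto\hat x$ satisfies $\|x-\hat x\|\le\Gamma\xi$ along every consistent trajectory, for as long as that trajectory has remained in $\mathcal X$.

**Remark 1.** The inequality $\mu_-<\alpha$ is the *rate condition*. It asks that the disturbance be able to keep nearby trajectories from merging as fast as $\xi$ decays. In the certified-estimate case, it says that the observer converges faster than the plant contracts. In that case Assumption 2 holds with $\hat x=y$ and $\Gamma=1$.

Let $a:=\alpha+\mu_+$ and $c:=\alpha-\mu_-$. Since $-\mu_-\le\mu(\nabla_xF+EK)\le\mu_+$, it follows that $0<c\le a$.

### 2.2 Control Objective

The running cost is $r(x,u):=Q(x)+U(u)$. Here $Q\ge0$ is $\ell_Q$-Lipschitz with respect to $\|\cdot\|$, and $U\ge0$ is continuous. When $\alpha=0$, it is assumed that $Q=0$. Let $\varsigma:=\ell_Q\epsilon/\alpha$, with $\varsigma:=0$ if $Q=0$.

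**Definition 1.** A *controller* is any causal map $\mathcal C:y\mapsto u$ with values in $\mathcal U$. It is *safe* if every trajectory consistent with some pair $(y,\mathcal C[y])$, on any interval $[0,T]$, stays in $\mathcal S$. Its cost is the supremum of $\int_0^Tr(x,u)\,dt$ over those trajectories.

The infimum of the costs of safe controllers is denoted by $J^*(\hat x_0,\epsilon)\in[0,\infty]$. The supremum of the levels at which a safe controller exists is denoted by $\epsilon_{\rm of}(\hat x_0)$, with $\sup\emptyset:=0$. The objective is to estimate both quantities by a problem with $n+1$ states.

The lower bounds use the following device. Trajectories from a bounded set have uniformly bounded speed on bounded time intervals. Hence, for any positive continuous tolerance, there is a locally finite time grid on which sampling and holding any such trajectory incurs an error below that tolerance. The resulting *held copy* can be fed to any controller, because the loop can be solved one grid interval at a time.

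## 3 Observer Design with Bounded Innovation

An observer may move its estimate quickly even when its error is small, and a constrained input cannot follow such motion. The estimate is therefore passed through a copy of the plant with saturated injection (cf. [16,17]):

$$\dot z=F(z,u)+\iota,\qquad \iota:=ab\,\Gamma\xi\;\mathbf{Pr}\!\left(\frac{\hat x-z}{\theta\,\Gamma\xi}\right),\qquad z(0)=\hat x_0.\tag{3}$$

For the 2-norm, $b:=2$ and $\theta:=1/3$. For the $\infty$-norm, $\theta\in(0,1]$ is arbitrary and $b:=1+\theta$. With $\kappa_1:=b\Gamma a/c\ge b\Gamma$, the innovation satisfies

$$\|\iota\|\le c\,\kappa_1\xi.\tag{4}$$

**Lemma 1.** *Let Assumptions 1 and 2 hold. If $\mathcal B(z,\kappa_1\xi)\subset\mathcal S$ on $[0,T]$, then every consistent trajectory satisfies $\|x-z\|\le b\Gamma\xi$ on $[0,T]$.*

*Proof.* Let $e:=x-z$ and $m:=\|e\|/(\Gamma\xi)$, so that $m(0)\le1$. Let $m_0:=\sqrt2$ for the 2-norm and $m_0:=b$ for the $\infty$-norm. Then $1<m_0\le b$.

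Suppose that $m$ exceeds $m_0$. Since $\mathcal X$ is a neighborhood of the compact set $\mathcal S$, there are times $t_1<t_2$ such that $m(t_1)=m_0$, $m>m_0$ on $(t_1,t_2]$, and the segment from $z$ to $x$ lies in $\mathcal X$ throughout $[0,t_2]$. On $[t_1,t_2]$,

$$\dot e=Ae+Ew-\iota,\qquad \mu(A)+\|E\|\le\mu_+,\qquad\|w\|\le\|e\|,$$

where $A$ is the mean of $\nabla_xF$ over the segment. By Assumption 2, the vector $q:=(\hat x-z)/(\Gamma\xi)$ is within distance 1 of $\bar e:=e/(\Gamma\xi)$.

For the 2-norm, $|q|\ge\sqrt2-1>\theta$, so $\iota=2a\Gamma\xi\,q/|q|$. Moreover,

$$2\bar e^\top q\ge|q|^2+m^2-1\ge2|q|\sqrt{m^2-1}\ge\sqrt2\,m|q|,$$

which gives $e^\top\iota/|e|\ge m_0a\Gamma\xi$.

For the $\infty$-norm, every index with $|e_i|=\|e\|$ satisfies $\operatorname{sgn}(e_i)q_i\ge m-1\ge\theta$. Hence $\operatorname{sgn}(e_i)\iota_i=m_0a\Gamma\xi$.

In both cases $\frac{d}{dt}\|e\|\le\mu_+\|e\|-m_0a\Gamma\xi$, that is, $\dot m\le a(m-m_0)$. Grönwall's inequality yields $m(t_2)\le m_0$, a contradiction. ∎

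## 4 Safe Control using the Augmented State

### 4.1 The Augmented Game

Consider the system

$$\dot z=F(z,u)+c\,\xi\,d,\qquad \dot\xi=-\alpha\xi,\qquad\|d\|\le1,\tag{5}$$

under the tightened constraint $\mathcal B(z(t),\xi(t))\subset\mathcal S$. The payoff is $\int_0^\infty r(z,u)\,dt$ if the constraint holds for all $t$, and $\infty$ otherwise. A *strategy* is a causal map $d\mapsto u$. The value $V^*(z(0),\xi(0))$ is the infimum over strategies of the supremum of the payoff over $d$.

Let $\epsilon_{\rm aug}(\hat x_0)$ be the supremum of the values $\xi(0)$ for which some strategy maintains the constraint from $z(0)=\hat x_0$ against every $d$.

**Remark 2.** For $d=0$, (5) is the augmented system of [1]. The innovation cannot be omitted. For $\dot x=x$, $\mathcal S=[-1,1]$, and $\hat x_0=0$, the tightened constraint holds with $d=0$ at every level $\epsilon\le1$, yet $\epsilon_{\rm of}=0$.

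One half of the dynamic programming principle is needed. If $V^*(z(0),\xi(0))<\infty$, then for every $d$ and $\tau>0$ some input maintains the constraint on $[0,\tau]$ and achieves

$$\int_0^\tau r(z,u)\,dt+V^*(z(\tau),\xi(\tau))\le V^*(z(0),\xi(0))+\tau^2.\tag{6}$$

To see this, feed $d$ to a $\tau^2$-optimal strategy. Its responses to the continuations of $d|_{[0,\tau]}$ form a strategy at time $\tau$.

### 4.2 Necessity of the Tightened Constraint

The following lemma shows that every safe controller implicitly wins the augmented game. Under the rate condition, the measurements can leave a whole ball of states plausible while its center drifts in any direction.

**Lemma 2.** *If Assumption 1 holds and $0<\epsilon_1<\epsilon$, then $V^*(\hat x_0,\epsilon_1)\le J^*(\hat x_0,\epsilon)+\varsigma$.*

*Proof.* Let $\mathcal C$ be safe at level $\epsilon$ with cost $J$, and let $\xi_1:=\epsilon_1e^{-\alpha t}$. Given $d$, solve

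$$\dot z=F(z,u)+c\,\xi_1d,\qquad z(0)=\hat x_0,\qquad u=\mathcal C[y],\qquad y=C\bar z,$$

where $\bar z$ is a held copy of $z$ with $\|\bar z-z\|\le\xi-\xi_1$. The map $d\mapsto u$ is a strategy.

Suppose that $\mathcal B(z,\xi_1)\subset\mathcal X$ on $[0,T]$. Take any $x_T\in\mathcal B(z(T),\xi_1(T))$ and solve

$$\dot x=F(x,u)+EK(x-z),\qquad x(T)=x_T,$$

backward in time. Let $m:=\|x-z\|/\xi_1$. Whenever the segment from $z$ to $x$ lies in $\mathcal X$, Assumption 1 gives

$$\tfrac{d}{dt}\|x-z\|\ge-\mu_-\|x-z\|-c\,\xi_1,\qquad\text{that is,}\qquad\dot m\ge c(m-1).$$

If $m$ exceeded 1 somewhere, then, since $m(T)\le1$, there would be an interval $[t_1,t_2]$ with $m>1$ on $[t_1,t_2)$ and $m(t_2)=1$. It could be taken so short that the segment stays in $\mathcal X$. But $m$ is nondecreasing on such an interval. Hence $m\le1$ on $[0,T]$.

It follows that $\|x(0)-\hat x_0\|\le\epsilon$, $\|K(x-z)\|\le\xi$, and $\|y-Cx\|\le\xi$. Thus $x$ is consistent with $(y,u)$. Therefore $x_T\in\mathcal S$, and

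$$\int_0^Tr(z,u)\,dt\le\int_0^Tr(x,u)\,dt+\varsigma\le J+\varsigma.$$

Since $x_T$ was arbitrary, the ball $\mathcal B(z,\xi_1)$ lies in $\mathcal S$ for as long as it has remained in $\mathcal X$. It starts in $\mathcal S$ because $\mathcal C$ is safe. As $\mathcal S$ is compact and $\mathcal X$ is open, it stays in $\mathcal S$ forever. The payoff is therefore at most $J+\varsigma$ for every $d$. ∎

## 5 Control Design

The value $V^*$ may be discontinuous and infinite. A feedback is extracted from it by the extremal aiming method [18], in the inf-convolution form of [19], with a weight that grows as $\xi$ shrinks.

Fix $\epsilon_2>\kappa_1\epsilon$ with $V_0:=V^*(\hat x_0,\epsilon_2)<\infty$, and let $\Delta:=\epsilon_2/\epsilon-\kappa_1$. The critic is defined as

$$\hat V(z,\xi):=\inf_p\left\{V^*\big(p,(\kappa_1+\Delta)\xi\big)+\frac{\Lambda|z-p|^2}{\xi^2}\right\}.\tag{7}$$

Let $\ell_F$ be a Euclidean Lipschitz constant of $F(\cdot,u)$, valid for all $u\in\mathcal U$. The gain $\Lambda$ is selected so large that, with $\sigma:=\sqrt{(V_0+2)/\Lambda}$,

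$$\sigma\le\Delta/2,\qquad(\alpha+\ell_F)\sigma\le c\Delta/2,\qquad\Lambda c\Delta\ge\ell_Q\epsilon.\tag{8}$$

Each interval $[j,j+1]$ is divided into equal sampling periods $\tau_j$. At a sampling time $t_k\in[j,j+1)$, with $z_k:=z(t_k)$ and $\xi_k:=\xi(t_k)$, a point $p_k$ attaining the infimum in (7) to within $\tau_j^2$ is selected. The input is then held at

$$u_k\in\operatorname*{arg\,min}_{u\in\mathcal U}\big\{G_k^\top g(z_k)u+U(u)\big\},\qquad G_k:=\frac{2\Lambda(z_k-p_k)}{\xi_k^2}.\tag{9}$$

For the saturation constraint and control penalty of [1], this is $u_k=-\bar u\tanh\big(R^{-1}g(z_k)^\top G_k/(2\bar u)\big)$. That is the law of [1], with $G_k$ in place of the gradient of the critic.

**Lemma 3.** *For every $\eta\in(0,1]$, the periods $\tau_j$ can be selected so that the following holds. For every signal $\iota$ satisfying (4), the solution of $\dot z=F(z,u)+\iota$, $z(0)=\hat x_0$, under (9) satisfies*

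$$\mathcal B(z(t),\kappa_1\xi(t))\subset\mathcal S\ \text{ for all }t,\qquad\int_0^\infty r(z,u)\,dt\le V_0+\eta.$$

*Proof.* Let $I_k:=\hat V(z_k,\xi_k)+\int_0^{t_k}r(z,u)\,dt$, so that $I_0\le V_0$. Suppose that $I_k\le V_0+\eta$. Since $V^*\ge0$, the choice of $p_k$ gives $|z_k-p_k|\le\sigma\xi_k$.

Select $d_k$ with $\|d_k\|\le1$ and $(z_k-p_k)^\top d_k=\|z_k-p_k\|_*$. Apply (6) from $(p_k,(\kappa_1+\Delta)\xi_k)$ with the constant disturbance $d_k$. This yields an input $\tilde u$ and a trajectory $p$ on $[t_k,t_{k+1}]$ with $\mathcal B(p,(\kappa_1+\Delta)\xi)\subset\mathcal S$. For $\nu:=z-p$, differentiation and (4) give

$$\frac{d}{dt}\frac{\Lambda|\nu|^2}{\xi^2}+r(z,u_k)-r(p,\tilde u)\le D_1+D_2,\tag{10}$$

where

$$D_1:=\frac{2\Lambda}{\xi^2}\nu^\top g(z)(u_k-\tilde u)+U(u_k)-U(\tilde u),$$

$$D_2:=\frac{2\Lambda}{\xi^2}\Big[(\alpha+\ell_F)|\nu|^2+c\,\xi\big(\kappa_1\|\nu\|_*-(\kappa_1+\Delta)\nu^\top d_k\big)\Big]+\ell_Q|\nu|.$$

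At $(t,z,p)=(t_k,z_k,p_k)$, the choice (9) gives $D_1\le0$ for every value of $\tilde u$. At the same point, (8) and $\xi_k\le\epsilon$ give

$$D_2\le\Big(\frac{2\Lambda}{\xi_k}\big[(\alpha+\ell_F)\sigma-c\Delta\big]+\ell_Q\Big)|\nu|\le0.$$

The functions $D_1$, $D_2$, and $|\nu|/\xi$ are Lipschitz in $(t,z,p)$ on bounded sets, uniformly in $u_k$, $\tilde u$, and $d_k$. On $[j,j+1]$, the positions and speeds of $z$ and $p$ have bounds independent of the sampling. Hence there is $M_j$, also independent of the sampling, such that on $[t_k,t_{k+1}]$

$$D_1+D_2\le M_j\tau_j,\qquad|\nu|/\xi\le\sigma+M_j\tau_j.$$

Select $\tau_j$ so that $(M_j+2)\tau_j\le\min\{\eta2^{-j-1},\Delta/2\}$. Then $\|\nu\|\le\Delta\xi$, and so

$$\mathcal B(z,\kappa_1\xi)\subset\mathcal B(p,(\kappa_1+\Delta)\xi)\subset\mathcal S.$$

Using $p(t_{k+1})$ as a candidate in (7), integrating (10), and adding (6) yields $I_{k+1}\le I_k+(M_j+2)\tau_j^2$. These increments total at most $\eta2^{-j-1}$ over $[j,j+1]$, and at most $\eta$ over all time. The induction therefore continues, and $\hat V\ge0$ gives the cost bound. ∎

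## 6 Safety and Performance Analysis

### 6.1 Separation under the Rate Condition

**Theorem 1.** *Let $b_0:=2$ for the 2-norm and $b_0:=1$ for the $\infty$-norm, and let*

$$\kappa:=b_0\,\Gamma\,\frac{\alpha+\mu_+}{\alpha-\mu_-}.$$

*If*

- *H1: Assumptions 1 and 2 hold, and*
- *H2: $\alpha>0$ or $Q=0$,*

*then for all $\hat x_0$, $0<\epsilon_1<\epsilon$, and $\epsilon_2>\kappa\epsilon$,*

$$V^*(\hat x_0,\epsilon_1)-\varsigma\ \le\ J^*(\hat x_0,\epsilon)\ \le\ V^*(\hat x_0,\epsilon_2)+2\Gamma\varsigma.\tag{11}$$

*When the right side is finite, the observer followed by (3) and (9) is safe and meets that bound to within any prescribed $\eta>0$. In particular,*

$$\frac{\epsilon_{\rm aug}(\hat x_0)}{\kappa}\ \le\ \epsilon_{\rm of}(\hat x_0)\ \le\ \epsilon_{\rm aug}(\hat x_0).\tag{12}$$

*Proof.* The first inequality in (11) is Lemma 2.

For the second, $\kappa_1=\kappa$ for the 2-norm. For the $\infty$-norm, $\theta$ is selected so small that $\kappa_1\epsilon<\epsilon_2$. Since the input is held and (3) is Lipschitz in $z$, the observer, (3), and (9) define a controller. By (4) and Lemma 3, $\mathcal B(z,\kappa_1\xi)\subset\mathcal S$ at all times, for every $y$.

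By Lemma 1, every consistent trajectory satisfies $\|x-z\|\le b\Gamma\xi\le\kappa_1\xi$ and therefore stays in $\mathcal S$. Its cost exceeds that of $z$ by at most $b\Gamma\varsigma\le2\Gamma\varsigma$, which proves (11).

Finally, for $r=0$ both $V^*$ and $J^*$ take only the values $0$ and $\infty$, and (11) gives (12). ∎

**Remark 3.** In the certified-estimate case with box-shaped bounds, $\kappa\to1$ as $\alpha\to\infty$. The augmented game is then asymptotically exact. For round or ellipsoidal bounds, the limit is 2.

The theorem also covers persistent noise with a single measured output. Consider the observability normal form

$$\dot x_i=x_{i+1}+\varphi_i(x_1,\dots,x_i,u)\ \ (i<n),\qquad\dot x_n=\varphi_n(x,u)+\gamma^nw,\qquad y=x_1+v,\tag{13}$$

with $|w|,|v|\le\epsilon$. Here $\varphi$ is $C^1$ and affine in $u$, and $|\partial\varphi_i/\partial x_j|\le\ell$ on $\mathbb R^n\times\mathcal U$. The number $\gamma^n$ is the ratio of the disturbance bound to the noise bound.

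**Corollary 1.** *There are constants $\gamma_n,\kappa_n$ and an invertible matrix $T_n$, depending only on $n$, with the following property. If $\gamma\ge\max\{1,\gamma_n\ell\}$, then (13) satisfies (12) with $\kappa=\kappa_n$ for every compact safe set. Balls, including the initial uncertainty, are Euclidean in the coordinates $T_n\operatorname{diag}(1,\gamma^{-1},\dots,\gamma^{1-n})x$.*

*Proof.* The diagonal scaling turns (13) into

$$\dot x=\gamma(A_0x+E_0w)+\bar\varphi(x,u),\qquad y=C_0x+v,$$

where $(A_0,E_0,C_0)$ is the chain of integrators. By triangularity and $\gamma\ge1$, the entries of $\nabla_x\bar\varphi$ have modulus at most $\ell$.

Select $K_0$ so that all eigenvalues of $A_0+E_0K_0$ equal 3. By Lyapunov's theorem, there is $T_n$ with $\mu(-T_n(A_0+E_0K_0)T_n^{-1})\le-2$. After $T_n$ is multiplied by a large scalar, $K:=K_0T_n^{-1}$ and $C:=C_0T_n^{-1}$ have norm at most 1. In the new coordinates, the nonlinear part of the Jacobian has norm at most $c_n\ell\le c_n\gamma/\gamma_n$. For $\gamma_n\ge c_n$, Assumption 1 therefore holds with $\alpha=0$, $\mu_-=-\gamma$, and $\mu_+=c_n'\gamma$. Here $c_n$ and $c_n'$ depend only on $n$.

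Select $L_0$ so that $A_0-L_0C_0$ is Hurwitz, and use the high-gain observer [20]

$$\dot{\hat x}=F(\hat x,u)+\gamma T_nL_0(y-C\hat x),\qquad\hat x(0)=\hat x_0.$$

In the time variable $\gamma t$, its error obeys a fixed Hurwitz linear system with a perturbation of gain at most $c_n/\gamma_n$. The inputs and the initial error are bounded by $\epsilon$. For large $\gamma_n$, a quadratic Lyapunov function gives Assumption 2 with $\Gamma=\Gamma_n$ depending only on $n$. Thus $\kappa=2\Gamma_nc_n'$. ∎

### 6.2 Certainty Equivalence with Slower Observers

In this subsection, Assumption 1 is dropped. Let $\mathcal S$ be the closure of a bounded open set with $C^3$ boundary. Let $\mathbf n$ be the inward unit normal and $h$ the signed distance to $\partial\mathcal S$, positive inside. The rate at which the plant contracts toward the boundary is

$$\lambda_{\mathcal S}:=\max_{p\in\partial\mathcal S,\ u\in\mathcal U}\big(-\mathbf n(p)^\top\nabla_xF(p,u)\,\mathbf n(p)\big).$$

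On a collar $\{|h|<2\delta\}$, the function $h$ is $C^3$, the nearest boundary point is $\Pi(x)=x-h(x)\nabla h(x)^\top$, and $\nabla h(x)^\top=\mathbf n(\Pi(x))$ [23, §14.6]. Let

$$\Psi(x,u):=\mathbf n(\Pi(x))^\top F(\Pi(x),u)\qquad\text{for }|h(x)|\le\delta.$$

For $f,g\in C^2$, multiplication by a cutoff extends $\Psi(\cdot,u)$ to a compactly supported $C^2$ function.

Suppose that $2\alpha>\lambda_{\mathcal S}$, and fix $\lambda_0\in(\lambda_{\mathcal S},2\alpha)$. For small $\delta$, the mean value theorem along the normal gives

$$\nabla h(x)F(x,u)\ge\Psi(x,u)-\lambda_0h(x)\qquad\text{if }0\le h(x)\le\delta.\tag{14}$$

Let $M_0>0$ bound $\alpha$, $|\lambda_0|$, and the norms of $\nabla_xF$, $\nabla_x\Psi$, and $\nabla_x^2\Psi$. Let $\mathbf{Pr}_t$ be the Hilbert projection onto $\mathcal B(y(t),\xi(t))$. Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to 1 on $[-4,4]$, and zero outside $(-5,5)$. The modified estimate $\check x$ is generated by

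$$\begin{aligned}\dot z&=F(z,u)-\nabla_x\Psi(z,u)^\top+\frac{36M_0}{\xi}\big(\mathbf{Pr}_t(z)-z\big),\qquad z(0)=\hat x_0,\\ \check x&=z-\chi\big(h(z)/\xi\big)\,h(z)\nabla h(z)^\top.\end{aligned}\tag{15}$$

The gradient term moves $z$ toward the states for which the current input is least safe. Related cancellations are used in Lyapunov-based output feedback [21] and adaptive barrier functions [22].

**Theorem 2.** *Consider the certified-estimate case with the 2-norm. If*

- *H1: $\mathcal S$ has $C^3$ boundary as above and $f,g\in C^2$, and*
- *H2: $2\alpha>\lambda_{\mathcal S}$,*

*then there are $M,\bar\epsilon>0$ with the following property. Let $\epsilon\le\bar\epsilon$, and let the input satisfy*

$$\mathbf n(\check x(t))^\top F(\check x(t),u(t))\ge0\quad\text{whenever }\check x(t)\in\partial\mathcal S.\tag{16}$$

*Then every consistent trajectory with $h(x(0))\ge M\epsilon^2$ remains in the interior of $\mathcal S$. Moreover, $\check x\in\mathcal S$ and $|\check x-x|\le8\xi$.*

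*Proof.* Let $M_1:=18M_0/(2\alpha-\lambda_0)$, $M:=M_1+5$, and $\bar\epsilon:=\min\{1,\delta/5,1/M\}$. Let $e:=x-z$ and $s:=|\mathbf{Pr}_t(z)-z|$. Since $x\in\mathcal B(y,\xi)$, the projection satisfies $e^\top(\mathbf{Pr}_t(z)-z)\ge s^2$ and $s\ge|e|-2\xi$. Hence

$$\frac{d}{dt}\frac{|e|^2}{2}\le M_0|e|^2+\nabla_x\Psi(z,u)\,e-\frac{36M_0}{\xi}s^2.\tag{17}$$

Whenever $m:=|e|/\xi$ lies in $[3,4]$, this gives

$$\frac{d}{dt}\frac{m^2}{2}\le32M_0+\frac{4M_0-36M_0}{\xi}\le0.$$

Since $m(0)\le1$, it follows that $|e|\le3\xi$ at all times.

Consider the function

$$\Theta:=h(x)-\tfrac12|e|^2-M_1\xi^2.$$

Whenever $0\le h(x)\le\xi$, the bound on $e$ gives $|h(z)|\le4\xi$. Then $\check x=\Pi(z)$, and (16) gives $\Psi(z,u)\ge0$. By (14) and Taylor's theorem,

$$\tfrac{d}{dt}h(x)\ge\nabla_x\Psi(z,u)\,e-\tfrac12M_0|e|^2-\lambda_0h(x).$$

Subtracting (17) cancels the term that is linear in $e$ and leaves

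$$\dot\Theta\ge-\lambda_0\Theta-2M_0|e|^2+(2\alpha-\lambda_0)M_1\xi^2\ge-\lambda_0\Theta.\tag{18}$$

Initially $\Theta>0$. At a first zero of $\Theta$, one would have $0<h(x)\le(M_1+\frac92)\xi^2<\xi$. Then (18) would hold on an interval ending at that zero, which contradicts Grönwall's inequality. Thus $h(x)>\Theta>0$.

Finally, $h(z)\ge-3\xi$. So $\check x$ is either $\Pi(z)$ or a point between $z\in\mathcal S$ and a nearest boundary point. In both cases $\check x\in\mathcal S$ and $|\check x-z|\le5\xi$. ∎

**Remark 4.** Let $\pi:\mathbb R^n\times[0,\infty)\to\mathcal U$ be any locally Lipschitz state feedback that keeps $\mathcal S$ invariant from every initial time. Its closed-loop vector field cannot point outward on $\partial\mathcal S$, so $u=\pi(\check x,t)$ satisfies (16). The estimator (15) does not depend on $\pi$. For $\epsilon\le\bar\epsilon$, the resulting controller is safe if $h(\hat x_0)\ge\epsilon+M\epsilon^2$, whereas $h(\hat x_0)\ge\epsilon$ is necessary for any controller.

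## 7 Sharpness Results

Two examples are studied in this section. Both belong to the certified-estimate case, and in both the input set is a unit ball.

### 7.1 Staying within a ball

The adversary below gains by repeatedly revealing a new orthogonal direction, as in lower bounds for convex body chasing [24].

**Proposition 1.** *Let $0<\mu_-<\alpha$, $\mu_+>0$, $\Gamma=1$, and $0<\kappa'<\kappa$. For either norm, there is a problem in some dimension that satisfies Assumptions 1 and 2 with these constants and has $\epsilon_{\rm of}(\hat x_0)\le1$ and $\epsilon_{\rm aug}(\hat x_0)\ge\kappa'$.*

*Proof.* Select $\beta\in(0,\mu_+)$ and $q\in(0,b_0)$ such that $qa_0>c\kappa'$, where $a_0:=\alpha+\beta$. Select a positive integer $k$ with $\alpha/k<\mu_-$. For $(x',s)\in\mathbb R^N\times\mathbb R$, let

$$\dot x'=\beta x'+qa_0(s/s_0)^ku,\qquad\dot s=-(\alpha/k)s,\qquad\|u\|\le1,$$

with $\mathcal S:=\mathcal B(0,2s_0)$ and $\hat x_0:=(0,s_0)$. The power is modified for $|s|>3s_0$ so that its derivative is bounded. On $\mathcal B(0,3s_0)$, the Jacobian is $\operatorname{diag}(\beta I,-\alpha/k)+O(1/s_0)$. Assumption 1 therefore holds for large $s_0$.

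In the augmented game at level $\kappa'$,

$$|e^{\alpha t/k}s(t)-s_0|\le\frac{c\kappa'}{\alpha-\alpha/k}\le\kappa'.$$

For large $s_0$, this gives $qa_0(s/s_0)^k\ge c\kappa'e^{-\alpha t}$. The input can thus cancel the innovation and hold $x'=0$, which maintains the constraint. Hence $\epsilon_{\rm aug}\ge\kappa'$.

Now fix any controller at level 1. Let $s(0)=s_0$, and report $s$ exactly. The variable $X:=e^{\alpha t}x'$ obeys $\dot X=a_0(X+qu)$ and must be reported with error at most 1. For all $t_*,t\ge0$,

$$X(t_*+t)=e^{a_0t}\big(X(t_*)+\upsilon\big),\qquad\|\upsilon\|\le q(1-e^{-a_0t}),\tag{19}$$

where $\upsilon$ depends only on the input and the times.

It suffices to produce a consistent trajectory with $\|X(t_*)\|>q$. If a held copy of it is reported thereafter, (19) shows that $x'$ grows like $e^{\beta t}$ and leaves $\mathcal S$. For the $\infty$-norm, $q<1$, so $N=1$ and $X(0)=1$ suffice.

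For the 2-norm, fix a small $\tau>0$, and let $\rho:=e^{-a_0\tau}$ and $R_0:=1-5(\rho^{-1}-1)$. The reports are constructed so that, at time $j\tau$, every point of a disc

$$o_j+\{e\in\mathcal L_j:|e|\le R_0\}$$

is the value of $X$ on a consistent trajectory. Here $\mathcal L_j$ is a subspace of dimension $N-j$, and $o_0=0$.

Suppose that $|o_j|\le2$ and $j<N$. Select a unit vector $e_j\in\mathcal L_j$ with $e_j^\top o_j\ge0$, and let

$$o_j':=o_j+R_0\sqrt{1-\rho^2}\,e_j,\qquad\mathcal L_{j+1}:=\mathcal L_j\cap e_j^\perp.$$

Report $o_j'$ as the value of $X$ during the next period. The disc of radius $\rho R_0$ about $o_j'$, parallel to $\mathcal L_{j+1}$, lies in the previous disc. By (19), its radius grows to $R_0$ during the period, while its center moves by at most $(\rho^{-1}-1)(|o_j'|+q)\le1-R_0$. All its points therefore remain consistent.

The new center satisfies $\rho\,o_{j+1}=o_j'+\upsilon$. Completing the square gives

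$$\rho^2|o_{j+1}|^2\ge|o_j'|^2-2q(1-\rho)|o_j'|\ge\rho^2|o_j'|^2-q^2\frac{1-\rho}{1+\rho}.$$

Since $|o_j'|^2\ge|o_j|^2+R_0^2(1-\rho^2)$,

$$|o_{j+1}|^2-|o_j|^2\ge(1-\rho)\left[R_0^2(1+\rho)-\frac{q^2}{\rho^2(1+\rho)}\right]=:\varpi.$$

As $\tau\to0$, the bracket tends to $2-q^2/2>0$. Fix $\tau$ with $R_0,\varpi>0$, and take $N>4/\varpi$. Neither choice depends on the controller or on $s_0$. Then $|o_j|>2>q$ for some $j\le N$, as required. ∎

### 7.2 A workspace with an obstacle

Let $\mathcal S:=\{x\in\mathbb R^2:\frac12\le|x|\le1\}$ and $\mathbf e(\phi):=(\cos\phi,\sin\phi)^\top$. In polar coordinates, let

$$\dot\varrho=\lambda(1-\varrho)+\beta\big(1-u^\top\mathbf e(\phi)\big),\qquad\dot\phi=0,\qquad|u|\le1,\tag{20}$$

with $0<\beta\le\lambda$. The vector field is cut off smoothly outside $\frac14\le\varrho\le4$. Trajectories from $\mathcal S$ remain in $\frac12\le\varrho\le3$.

The Lipschitz feedback $u=x/\max\{|x|,\frac12\}$ keeps $\mathcal S$ invariant, and $\lambda_{\mathcal S}=\lambda$. By Remark 4, $\epsilon_{\rm of}>0$ at every interior point if $2\alpha>\lambda$.

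**Proposition 2.** *Consider (20) with the 2-norm and $\alpha>0$. There is $c_0>0$, depending only on $\alpha$ and $\beta$, with the following property. Let $\epsilon\le1$ and $\hat x_0\in\mathcal S$ satisfy*

$$1-|\hat x_0|<c_0\,\epsilon^2\sum_{j=0}^\infty e^{(\lambda-2\alpha)j}.$$

*Then, for every controller, some consistent trajectory with $|x(0)|=|\hat x_0|$ leaves $\mathcal S$. In particular, $\epsilon_{\rm of}\equiv0$ if $2\alpha\le\lambda$.*

*Proof.* Let $\hat x_0$ have coordinates $(\varrho_0,\phi_0)$, and let $x^\phi$ be the trajectory from $(\varrho_0,\phi)$. Then

$$e^{\lambda t}\big(1-|x^\phi(t)|\big)=1-\varrho_0-\beta\int_0^te^{\lambda s}\big(1-u^\top\mathbf e(\phi)\big)ds.\tag{21}$$

Under a common input, two such radii differ by at most $|\phi-\phi'|$. Hence $|x^\phi-x^{\phi'}|\le4|\phi-\phi'|$.

Let $\psi_j:=\psi_0e^{-\alpha j}$ with $\psi_0:=\epsilon e^{-\alpha}(1-e^{-\alpha})/8$, so that $4\sum_{i\ge j}\psi_i=\xi(j+1)/2$. For an integer $T$ and signs $s_0,\dots,s_{T-1}\in\{\pm1\}$, let $\phi_j:=\phi_0+\sum_{i<j}s_i\psi_i$. On $[j,j+1)$, report a held copy of $x^{\phi_j}$ accurate to $\xi/2$. Then $x^{\phi_T}$ is consistent on $[0,T]$ for every choice of signs.

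The input on $[j,j+1)$ depends only on $s_0,\dots,s_{j-1}$. The average of $\mathbf e(\phi_T)$ over the remaining signs is $\mathbf e(\phi_j)\prod_{i=j}^{T-1}\cos\psi_i$. On this interval, the average of $1-u^\top\mathbf e(\phi_T)$ is therefore at least $1-\cos\psi_j\ge\psi_j^2/3$.

Consequently, the average of (21) at $t=T$ and $\phi=\phi_T$ is at most

$$1-\varrho_0-\frac{\beta\psi_0^2}{3}\sum_{j<T}e^{(\lambda-2\alpha)j}.$$

With $c_0:=\beta\psi_0^2/(3\epsilon^2)$, this is negative for large $T$. Some choice of signs then gives $|x^{\phi_T}(T)|>1$. ∎

### 7.3 Discussion

For (20), safe output feedback from interior points is possible exactly when $\alpha>\lambda/2$, and a clearance of order $\epsilon^2$ is then necessary. Theorem 2 is thus sharp in both respects.

The same example shows why Theorem 1 needs the rate condition. By (21), the distance from a safe trajectory to the outer boundary is at most $e^{-\lambda t}$ under every input. If $\lambda/2<\alpha<\lambda$, the tightened constraint therefore fails eventually at every level, even with $d=0$. Yet safe output feedback exists.

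In the polar frame, the Jacobian of (20) on $\mathcal S$ is triangular. Its diagonal entries are $-\lambda$ and $\dot\varrho/\varrho\ge0$, and its off-diagonal entry has modulus at most $2\beta$. Hence $\mu(-\nabla_xF)\le\lambda+2\beta$ near $\mathcal S$. Given any $0<\alpha<\mu_-$, one can select $\lambda\in(\alpha,\min\{2\alpha,\mu_-\})$ and a small $\beta$. The resulting plant obeys the Jacobian bound $\mu_-$, and tightening loses an infinite factor on it.

## 8 Conclusion

In this paper, the reduction of safe output-feedback control to an estimate and a scalar error bound is compared with all causal controllers. Under a rate condition and a proportional observer bound, the reduction loses at most an explicit constant factor in the tolerated uncertainty, provided the innovation is included in the augmented dynamics. For undisturbed smooth plants with smooth invariant safe sets and small errors, any observer more than half as fast as the contraction toward the boundary suffices, and half is the worst-case limit.

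Several limitations remain. The model is known, and online approximation of $V^*$ is not addressed. The sampling periods in Lemma 3 tend to zero, and the projection gain in (15) grows as $\xi$ shrinks. In the certified-estimate case, the comparison is with controllers that see the estimate and its bound, so a controller that also exploits an exactly noise-free raw output may do better. The borderline case $\alpha=\mu_-$ of Theorem 1, and the best factor in each fixed dimension, are left open.
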